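# GENERIC REGULARITY OF THE SWITCHING SET AND ERROR ESTIMATES FOR BANG-BANG ELLIPTIC CONTROL PROBLEMS WITH FINITELY MANY STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control problems for a semilinear elliptic equation with smooth symmetric coefficients in a smooth domain of dimension two or three. There are bounds on the control, finitely many integral state constraints, and no Tikhonov term. We add to the cost an arbitrarily small Gaussian linear term of prescribed low regularity. For a tracking problem with a linear equation, this is a perturbation of the target. Almost surely, and for almost all constraint levels, every control satisfying the first order conditions in qualified form is bang-bang, and its adjoint state has nonzero gradient at every interior zero. Moreover, the structural assumption of bang-bang theory holds with every exponent less than one, and the multipliers are unique. Neither convexity nor a second order condition is used. For such data, on convex domains and under quadratic growth in the state, piecewise constant controls converge in $L^1$ with order $h|\log h|^3$. The growth condition is automatic for linear-quadratic tracking problems.

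**Mathematics Subject Classification.** 49K20, 49K30, 49M25, 60G15.

*Keywords and phrases:* Bang-bang control, state constraints, semilinear elliptic equation, generic regularity, finite element method, error estimates.

## 1. INTRODUCTION

Casas [3] proved finite element error estimates for semilinear elliptic control problems with finitely many state constraints and a cost that is strongly convex in the control. He left open the case of an integrand depending only on $(x,y)$, where the solutions are expected to be bang-bang. His qualification condition is then unavailable, because it uses variations supported where the control is away from its bounds.

A large theory of bang-bang problems has been built since, mostly without state constraints. Second order conditions such as those of [4] control the state. Estimates for the control rest on a further hypothesis on the optimal adjoint state $\bar\varphi$, the *structural assumption*

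$$|\{x\in\Omega:|\bar\varphi(x)|\le t\}|\le Ct^{\kappa}\quad\text{for all }t>0,\tag{1.1}$$

or on the nondegeneracy condition

$$\nabla\bar\varphi(x)\ne0\quad\text{whenever }x\in\Omega\text{ and }\bar\varphi(x)=0.\tag{1.2}$$

See [21] for regularization errors, [5, 9] for discretization errors and [6, 8] for second order conditions. The recent papers [12, 15] start instead from growth conditions in the control. All these hypotheses concern the unknown solution, and they fail when there are singular arcs. This raises the question of whether they hold for most problems.

The closest result we know is that of Domínguez Corella and Wachsmuth [10], by which the bang-bang property of global minimizers is generic under linear perturbations of the cost. It gives neither (1.1) nor (1.2). In finite dimensions, generic nondegeneracy follows from Sard's theorem [19]. Here that approach is circular, since the known way to differentiate the optimality system is to assume a condition like (1.2). The same obstacle prevents a direct use of the change of variables formula for Gaussian measures [17].

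We prove that, after a small Gaussian perturbation of the cost and for almost all constraint levels, *every* stationary point satisfies (1.2), and also (1.1) for all $\kappa<1$. This follows from a transfer principle: a property that a Gaussian reference field has almost surely is shared by all stationary adjoint states. The perturbation is continuous but rough, and some roughness is necessary. For a linear equation and a tracking cost it changes only the target. For a nonlinear equation it is a linear term in the control, which can be rewritten as an integrand in $(x,y)$. We do not treat perturbations of the target alone in that case.

The proof does not differentiate the optimality system. We observe the adjoint state through an auxiliary noise of size $\varepsilon$, and we measure the set of controls compatible with the observation by the Wills functional [13, 20]. The other tools are a comparison inequality of Mourtada [16], local nondeterminism [1], and an entropy count in the manner of Dudley [11]. That a rough perturbation can regularize a discontinuous equation is familiar from ordinary differential equations [7].

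Section 2 introduces the problem. Section 3 states the main results, Theorems 3.1 and 3.2. Section 4 contains four Gaussian estimates, which are combined in Section 5. The error estimates are derived in Section 6.

## 2. THE CONTROL PROBLEM

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded domain with $C^\infty$ boundary $\Gamma$, and set $\delta(x)=\operatorname{dist}(x,\Gamma)$. Let

$$Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$$

be uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$, $a_{ij}=a_{ji}$ and $a_0\ge0$. Its domain is $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$, and $S=A^{-1}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$.

Let $(\kappa_i,\vartheta_i)$ be the orthonormal eigenpairs of $A$, and let $\zeta_i$ be independent standard normal variables. For $n/2<\sigma\le2$ put

$$X_\sigma=\sum_i\kappa_i^{-\sigma/2}\zeta_i\vartheta_i .$$

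The space $D(A^{\sigma/2})\subset H^\sigma(\Omega)$ embeds in a Hölder space. By Kolmogorov's criterion, $X_\sigma\in C(\bar\Omega)$ almost surely and $\mathbb E\|X_\sigma\|_\infty<\infty$.

Let $m=n_e+n_i\ge0$. We make the following assumptions.

**(A1)** $f\in C^\infty(\bar\Omega\times\mathbb R)$ and $\partial_yf\ge0$.

**(A2)** For $0\le j\le m$, $g_j(x,y)=e_j(x)y+r_j(x,y)$, where $e_j\in L^\infty(\Omega)$ and $r_j\in C^\infty(\bar\Omega\times\mathbb R)$. After changing $e_j$, we may suppose that $\partial_yr_j(x,0)=0$.

**(A3)** $\xi=\tau X_s$ and $\Xi=S\xi$, where $\tau>0$ is arbitrary and $n/2<s\le n/2+1/10$.

Fix real numbers $\alpha<\beta$ and let $U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$. The state $y_u\in D(A)$ solves $Ay+f(\cdot,y)=u$. Given levels $c\in\mathbb R^m$, the problem is

$$(\mathrm P)\quad\begin{cases}\displaystyle\min_{u\in U_{ad}}\ J(u)=\int_\Omega g_0(x,y_u)\,dx+\int_\Omega\Xi\,u\,dx,\\[1mm] G_j(u)=c_j,\quad1\le j\le n_e,\\ G_j(u)\le c_j,\quad n_e<j\le m,\end{cases}\qquad G_j(u)=\int_\Omega g_j(x,y_u)\,dx .$$

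By the state equation, $J(u)=\int_\Omega L(x,y_u)\,dx$ with

$$L(x,y)=g_0(x,y)+\xi(x)y+\Xi(x)f(x,y).\tag{2.1}$$

So (P) belongs to the class left open in [3]. If $f=0$ and $g_0=\frac12y^2-y_dy$, it is the tracking problem with target $y_d-\xi$.

For $\lambda\in\mathbb R^m$ write $e_\lambda=e_0+\sum_j\lambda_je_j$ and $r_\lambda=r_0+\sum_j\lambda_jr_j$. Define $p=p(u,\lambda)\in D(A)$ and $k=k(u,\lambda)$ by

$$Ap=e_\lambda+k,\qquad k=\partial_yr_\lambda(\cdot,y_u)-\partial_yf(\cdot,y_u)\,p .\tag{2.2}$$

This is the adjoint equation of the unperturbed problem, so $p$ and $k$ do not depend on $\xi$. The derivative of $J+\lambda\cdot G$ at $u$ is represented by $\Xi+p(u,\lambda)$.

**Lemma 2.1.** *Let $u,u'\in U_{ad}$ and let $\lambda,\lambda'$ lie in a bounded set. Put $k=k(u,\lambda)$, $k'=k(u',\lambda')$ and $\Delta=\|u-u'\|_{L^1}+|\lambda-\lambda'|$. Then $k\in D(A)$, $\|Ak\|_\infty\le C$, and*

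$$\|k-k'\|+|G(u)-G(u')|\le C\big(\|S(u-u')\|+|\lambda-\lambda'|\big),\tag{2.3}$$

$$\|A(k-k')\|_{L^1}\le C\Delta,\qquad\|A^{s/2}(k-k')\|\le C\Delta^{3/5}.\tag{2.4}$$

*Proof.* The functions $y=y_u$ and $p$ are bounded in $W^{2,q}(\Omega)$ for all $q<\infty$. They vanish on $\Gamma$, and hence so does $k$. We have $(A+b)(y-y')=u-u'$ with $0\le b\le C$. Therefore

$$y-y'=\big(I-(A+b)^{-1}b\big)S(u-u'),\qquad\|y-y'\|\le C\|S(u-u')\|\le C\Delta .$$

The adjoint equation gives $\|p-p'\|_{H^2}\le C(\|y-y'\|+|\lambda-\lambda'|)$, and (2.3) follows.

Since $S$ maps $L^1$ into $W^{1,1}$, we also have $\|y-y'\|_{W^{1,1}}\le C\Delta$. By the chain rule, $Ak=b_1Ay+b_2Ap+b_3$, where the $b_i$ are smooth functions of $(x,y,p,\nabla y,\nabla p,\lambda)$. Every factor is bounded in $L^\infty$ and changes by at most $C\Delta$ in $L^1$. This proves the bound on $Ak$ and the first part of (2.4).

Finally $H^{2-s}(\Omega)\subset L^{5/2}(\Omega)$. By duality and interpolation,

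$$\|A^{s/2}(k-k')\|\le C\|A(k-k')\|_{L^{5/3}}\le C\Delta^{3/5}.\qquad\square$$

## 3. FIRST ORDER CONDITIONS AND MAIN RESULTS

We call $(\bar u,\bar\lambda)$ a *stationary pair* if $\bar u$ is feasible,

$$\bar\lambda_j\ge0\quad\text{and}\quad\bar\lambda_j(G_j(\bar u)-c_j)=0\quad\text{for }j>n_e,$$

and the adjoint state $\bar\varphi=\Xi+p(\bar u,\bar\lambda)$ satisfies

$$\bar u=\alpha\ \text{ a.e. in }\{\bar\varphi>0\},\qquad\bar u=\beta\ \text{ a.e. in }\{\bar\varphi<0\}.\tag{3.1}$$

These are the first order conditions in qualified form. Every local solution satisfies them if $m=0$, or if Robinson's constraint qualification holds at it. We put $I_0=\{j:G_j(\bar u)=c_j\}$ and $G_{I_0}=(G_j)_{j\in I_0}$.

**Theorem 3.1.** *Assume (A1)–(A3). Almost surely in $\xi$, and for almost every $c\in\mathbb R^m$, the following statements hold for all stationary pairs.*

*(i) Condition (1.2) holds. Hence the zero set of $\bar\varphi$ in $\Omega$ is a (possibly empty) hypersurface of class $C^{1,\theta}$ for all $\theta<1$, and $\bar u$ is bang-bang. For every compact $K\subset\Omega$, $|\{x\in K:|\bar\varphi|\le t\}|\le C_Kt$.*

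*(ii) There is a constant $C$, depending on the pair, such that*

$$|\{x\in\Omega:|\bar\varphi(x)|\le t\}|\le Ct|\log t|^3\qquad(0<t\le1/2).\tag{3.2}$$

*(iii) For each $N$, only finitely many stationary pairs have $|\bar\lambda|\le N$. In particular, if $m=0$, then (P) has finitely many local solutions.*

*(iv) The multiplier associated with $\bar u$ is unique, $\bar\lambda_j\ne0$ for $j\in I_0$, and*

$$0\in\operatorname{int}\,G_{I_0}'(\bar u)(U_{ad}-\bar u).\tag{3.3}$$

For tracking problems with a linear equation, $y_d\in L^\infty(\Omega)$ is arbitrary. So every translate of the exceptional set of data $(y_d,c)$ is null for one fixed Gaussian measure. This is the meaning of "almost every" in the theory of prevalence [14].

To state the transfer principle, let $\mathcal X=C(\bar\Omega)\times\mathbb R^m$. For $\nu\in\mathbb R^m$ set $\lambda_j(\nu)=\nu_j$ if $j\le n_e$, and $\lambda_j(\nu)=\nu_j^+$ otherwise. For $z=(v,\nu)\in\mathcal X$ define

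$$\varphi[z]=v+Se_{\lambda(\nu)} .$$

This map is Lipschitz from $\mathcal X$ to $C(\bar\Omega)$. With a stationary pair we associate the point

$$\bar z=\big(\Xi+Sk(\bar u,\bar\lambda),\ \bar\nu\big),\qquad\bar\nu=\bar\lambda+G(\bar u)-c,\tag{3.4}$$

which we also call stationary. Then $\bar\lambda=\lambda(\bar\nu)$ and $\bar\varphi=\varphi[\bar z]$.

Until the end of Section 5, $c$ is a standard normal vector independent of $\xi$, and $Z=(\Xi,c)$.

**Theorem 3.2.** *Assume (A1)–(A3). Let $\mathcal N\subset\mathcal X$ be a Borel set with $\mathbb P(Z\in\mathcal N)=0$. Then, almost surely, no stationary point $\bar z$ belongs to $\mathcal N$. Moreover, almost surely, for every $N$ there are only finitely many stationary points with $|\bar\nu|\le N$.*

## 4. GAUSSIAN ESTIMATES

We fix $\gamma=0.95$ and write, for $\varepsilon\ge0$,

$$M_\varepsilon(\varphi)=\int_\Omega(|\varphi|+\varepsilon)^{-\gamma}dx .$$

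Let $\mathcal G_x\in L^2(\Omega)$ be the Green function of $A$ with pole $x$. For distinct points $x_1,x_2,\dots$ of $\Omega$ we use the following notation:

- $d_i=\min\{1,|x_i-x_1|,\dots,|x_i-x_{i-1}|\}$ and $\delta_i=\min\{\delta(x_i),d_i\}$;
- $\sigma_i^2$ is the conditional variance of $\Xi(x_i)$ given $\Xi(x_1),\dots,\Xi(x_{i-1})$;
- $D_l(x_1,\dots,x_l)$ is the volume of the parallelotope spanned by $\mathcal G_{x_1},\dots,\mathcal G_{x_l}$, with $D_0=1$.

**Lemma 4.1.** *We have*

$$\sigma_i\ge C^{-1}\delta_id_i^{1.1},\qquad D_l\le C^l\prod_{i\le l}\delta_i^{1/2}.\tag{4.1}$$

*Moreover, there is $\theta<1$ such that, for all $x_1,\dots,x_{i-1}$,*

$$\int_\Omega\big(\delta_i^{1/2}\sigma_i^{-1}+\sigma_i^{-\gamma}\big)\,dx_i\le Ci^{\theta}.\tag{4.2}$$

*Proof.* The Cameron–Martin norm of $\Xi$ is $\tau^{-1}\|A^{1+s/2}\cdot\|$. Hence, for every nonzero $v\in D(A^2)$ vanishing at $x_1,\dots,x_{i-1}$,

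$$\sigma_i\ge\frac{\tau|v(x_i)|}{\|A^{1+s/2}v\|}\ge\frac{\tau|v(x_i)|}{\|Av\|^{1-s/2}\|A^2v\|^{s/2}} .\tag{4.3}$$

Let $\chi$ be a standard cutoff supported in the open ball $B(x_i,d_i)$ and equal to one near $x_i$. If $\delta(x_i)\ge d_i$, the choice $v=\chi$ gives $\sigma_i\ge C^{-1}d_i^{2+s-n/2}$.

If $\delta(x_i)<d_i$, let $\vartheta>0$ be the first eigenfunction, which is comparable to $\delta$ by Hopf's lemma. With $a=(a_{ij})$, take

$$v=\vartheta\chi-\vartheta^2\,\frac{a\nabla\vartheta\cdot\nabla\chi}{a\nabla\vartheta\cdot\nabla\vartheta+\vartheta^2}.$$

Then $v=Av=0$ on $\Gamma$, $v(x_i)=\vartheta(x_i)$, and the derivatives of $v$ of order $l\le4$ are $O(d_i^{1-l})$. So (4.3) gives $\sigma_i\ge C^{-1}\delta(x_i)d_i^{1+s-n/2}$. This proves the first inequality in (4.1).

Since $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$, we have $\|\mathcal G_x-\mathcal G_{x'}\|\le C|x-x'|^{1/2}$ and $\|\mathcal G_x\|\le C\delta(x)^{1/2}$. The distance from $\mathcal G_{x_i}$ to the span of its predecessors is therefore at most $C\delta_i^{1/2}$. This proves the second inequality.

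Both terms in (4.2) are bounded by $C\delta_i^{-b}d_i^{-b'}$, with $(b,b')=(1/2,1.1)$ or $(\gamma,1.1\gamma)$. In both cases $b<1$ and $b+b'\le1.995<n$. For $0<r\le1$, the integral over $\{d_i\ge r\}$ is at most $Cr^{-b-b'}$. The integral of $\delta^{-b}$ over the part of $\Omega$ in any ball of radius $r$ is at most $Cr^{n-b}$. Using dyadic annuli around the preceding points, the integral over $\{d_i<r\}$ is therefore at most $Cir^{n-b-b'}$. Take $r=i^{-1/n}$. $\square$

**Lemma 4.2.** *Let $\Lambda>0$. For $0<\varepsilon\le1$, let $\varphi_\varepsilon$ be the sum of $\Xi$ and a random continuous function independent of $\Xi$. Put $E_\varepsilon=\{x\in\Omega:|\varphi_\varepsilon(x)|\le\Lambda\varepsilon\}$. Then the random variables*

$$F_\varepsilon=e^{\Lambda M_0(\varphi_\varepsilon)}\sum_{l\ge0}\frac{\Lambda^l}{l!\,\varepsilon^l}\int_{E_\varepsilon^l}D_l\,dx\tag{4.4}$$

*are uniformly integrable.*

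*Proof.* Condition on $\varphi_\varepsilon-\Xi$ and on $\Xi(x_1),\dots,\Xi(x_{i-1})$. Then $\varphi_\varepsilon(x_i)$ is normal with variance $\sigma_i^2$. Whatever its mean, the probability that $x_i\in E_\varepsilon$ is at most $C\varepsilon/\sigma_i$, and the expectation of $|\varphi_\varepsilon(x_i)|^{-\gamma}$ is at most $C\sigma_i^{-\gamma}$.

For a Borel set $H\subset\Omega^l$ write $V_\varepsilon(H)=\varepsilon^{-l}\int_{H\cap E_\varepsilon^l}D_l\,dx$. Expanding the exponential and conditioning successively gives

$$\mathbb E\big[e^{\Lambda M_0(\varphi_\varepsilon)}V_\varepsilon(H)\big]\le\sum_{q\ge0}\frac{C^{l+q}}{q!}\int_{H\times\Omega^q}\ \prod_{i\le l}\frac{\delta_i^{1/2}}{\sigma_i}\prod_{l<i\le l+q}\sigma_i^{-\gamma}\,dx .\tag{4.5}$$

The right side does not depend on $\varepsilon$. By (4.2) and $(l+q)!\le2^{l+q}l!\,q!$, it is at most $C^{l+1}(l!)^\theta$. Consequently the tails of the series (4.4) have uniformly small expectation. Also, taking $l=0$ and replacing $\Lambda$ by $4\Lambda$ shows that $e^{\Lambda M_0(\varphi_\varepsilon)}$ is bounded in $L^4(\mathbb P)$.

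Fix $l$. Let $H_r$ consist of the $l$-tuples whose points are at distance at least $r$ from each other and from $\Gamma$. By (4.5) and dominated convergence, the expected contribution of $\Omega^l\setminus H_r$ tends to zero as $r\to0$, uniformly in $\varepsilon$. It now suffices to bound $V_\varepsilon(H_r)$ in $L^2(\mathbb P)$, for then its product with the exponential is bounded in $L^{4/3}(\mathbb P)$.

We have

$$\mathbb EV_\varepsilon(H_r)^2\le C\int_{H_r\times H_r}\prod_{i\le2l}\sigma_i^{-1}dx .$$

Here $B(x_i,r/2)$ contains at most one preceding point. In (4.3), take a cutoff of this ball, multiplied if necessary by an affine function vanishing at that point. This gives $\sigma_i\ge C_r^{-1}d_i$. Since $n\ge2$, the integral is finite. $\square$

For a centered Gaussian process $(Y_t)_{t\in T}$ define

$$\mathcal W(Y)=\mathbb E\sup_{t\in T}\exp\big(Y_t-\tfrac12\mathbb EY_t^2\big),$$

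with value zero if $T$ is empty. In our applications the process and its variance are continuous on a separable metric space. So $\mathcal W(Y)$ is the supremum of its values on finite subsets of $T$.

**Lemma 4.3.** *(a) If $\mathbb E(Y_t-Y_{t'})^2\le\mathbb E(Y'_t-Y'_{t'})^2$ for all $t,t'$, then $\mathcal W(Y)\le\mathcal W(Y')$.*

*(b) Let $E\subset\Omega$ be measurable, and let $Y_v=(X_2,v)$ be indexed by the functions with $|v|\le r\mathbf 1_E$. Then*

$$\mathcal W(Y)\le\sum_{l\ge0}\frac{r^l}{l!}\int_{E^l}D_l\,dx .$$

*Proof.* Part (a) is due to Mourtada [16]; we include an argument. Let $T$ be finite, $q>1$ and $\Psi(x)=(\sum_ie^{qx_i})^{1/q}$. Then $\sum_j\partial_{ij}\Psi=\partial_i\Psi$, and $\partial_{ij}\Psi\le0$ for $i\ne j$. Move the covariance matrix linearly from that of $Y$ to that of $Y'$, with velocity $K$, keeping the mean equal to minus half its diagonal. The derivative of $\mathbb E\Psi$ is

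$$\tfrac12\sum_{i,j}K_{ij}\mathbb E\partial_{ij}\Psi-\tfrac12\sum_iK_{ii}\mathbb E\partial_i\Psi=-\tfrac14\sum_{i\neq j}(K_{ii}+K_{jj}-2K_{ij})\,\mathbb E\partial_{ij}\Psi\ge0 .$$

Let $q\to\infty$.

For (b), let $P\subset\mathbb R^d$ be compact and convex, with intrinsic volumes $V_l(P)$, and let $\zeta$ be a standard normal vector. Hadwiger's formula [13, 20] states that

$$\mathbb E\sup_{t\in P}e^{\zeta\cdot t-|t|^2/2}=\sum_l(2\pi)^{-l/2}V_l(P).$$

If $P=\sum_i[-a_i,a_i]$, then $V_l(P)$ is $2^l$ times the sum of the volumes of the parallelotopes spanned by $l$ of the $a_i$; see [18].

Now $\mathbb EY_vY_{v'}=(Sv,Sv')$ and $Sv=\int v(x)\mathcal G_x\,dx$. Since $2<\sqrt{2\pi}$, the two formulas prove (b) when $x\mapsto\mathcal G_x$ is replaced by a simple function. Approximate this map uniformly by simple functions. The right side converges by dominated convergence, and the left side converges on every finite index set. $\square$

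The last lemma bounds a Gaussian functional simultaneously for all controls that may solve the optimality system. Set

$$T_\varepsilon(u,\lambda)=\big(\xi,(\tau^2A^{-s}+\varepsilon^2)^{-1}k(u,\lambda)\big).$$

**Lemma 4.4.** *Given $N,\eta>0$, there is $\Lambda_0$ with the following property. For each $0<\varepsilon\le1/4$, with probability at least $1-\eta$,*

$$|T_\varepsilon(u,\lambda)|\le\Lambda_0M_\varepsilon(\varphi)$$

*for all $|\lambda|\le N$, all $\varphi\in D(A)$ with $\|A\varphi\|_\infty\le N$, and all $u\in U_{ad}$ related to $\varphi$ as in (3.1).*

*Proof.* The functions $\varphi$ are bounded in $C^{1,0.99}(\bar\Omega)$. Put $M=M_\varepsilon(\varphi)$ and $\omega(t)=|\{|\varphi|\le t\}|$. Then

$$M\ge C^{-1},\qquad\omega(t)\le(t+\varepsilon)^\gamma M .\tag{4.6}$$

*Step 1: finite approximations.* For $l\ge1$ consider the closed dyadic cubes of side $\rho=2^{-l}$ that meet $\Omega$. Call a cube *active* if it contains a zero of $\varphi$ in $\bar\Omega$. At most $C\rho^{1-n}$ cubes meet $\Gamma$, and the other active cubes lie in $\{|\varphi|\le C\rho\}$. Since $\omega(C\rho)\ge C^{-1}\rho$, the number $K_l$ of active cubes satisfies

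$$K_l\le C\rho^{-n}\omega(C\rho)\le C\rho^{-3}\omega(C\rho)^{4/5}.\tag{4.7}$$

On each active cube, approximate $\varphi$ within $C\rho^{1.99}$ by an affine function with bounded coefficients in $\rho^2\mathbb Z$. Let $u_l=\alpha$ where this function is positive, and $u_l=\beta$ on the rest of the cube. On inactive cubes let $u_l=u$. Round $\lambda$ to $\lambda^l\in\rho^2\mathbb Z^m$. Then

$$\|u-u_l\|_{L^1}+|\lambda-\lambda^l|\le C\big(\omega(C\rho^{1.99})+\rho^2\big).\tag{4.8}$$

There are at most $e^{CKl}$ possible pairs $(u_l,\lambda^l)$ with $K_l\le K$. Indeed, there are $e^{Cl}$ choices for each active cube, for its affine function, and for $\lambda^l$. On each connected component of the union of the inactive cubes, $u_l$ is identically $\alpha$ or $\beta$. Each component touches an active cube, so there are at most $3^nK$ components.

*Step 2: chaining.* By (2.4), an increment of $T_\varepsilon$ is normal with standard deviation at most $C\Delta^{3/5}$. Take a union bound over $l\ge1$, $K\ge1$, and all possible pairs of approximations at levels $l$ and $l+1$ with $K_l+K_{l+1}\le K$. Outside an event of probability $\eta/2$, we obtain $|T_\varepsilon(u_1,\lambda^1)|\le C$ and

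$$|T_\varepsilon(u_{l+1},\lambda^{l+1})-T_\varepsilon(u_l,\lambda^l)|\le C\sqrt{(K_l+K_{l+1})l}\,\big(\|u_{l+1}-u_l\|_{L^1}+|\lambda^{l+1}-\lambda^l|\big)^{3/5}.$$

Here $C$ depends on $N$ and $\eta$, but not on $\varepsilon$.

Let $l_*$ be the last level with $\rho^{1.99}\ge\varepsilon$. For $l<l_*$, (4.6)–(4.8) bound the right side by

$$C\sqrt l\,\rho^{-3/2}(\rho^\gamma M)^{2/5}(\rho^{1.99\gamma}M)^{3/5}=C\sqrt l\,\rho^{0.0143}M .$$

Summing over $l$ gives $|T_\varepsilon(u_{l_*},\lambda^{l_*})|\le CM$.

*Step 3: the remainder.* Let $\xi_\varepsilon=S(\tau^2A^{-s}+\varepsilon^2)^{-1}\xi$. Its coefficients in the eigenbasis are independent normal variables, with standard deviations at most

$$\kappa_i^{-1}(\tau^2\kappa_i^{-s}+\varepsilon^2)^{-1/2}\le C\varepsilon^{-\gamma}\kappa_i^{-\sigma/2},\qquad\sigma=2-s(1-\gamma)>n/2 .$$

Adding an independent centered Gaussian field does not decrease an expected norm. Hence $\mathbb E\|\xi_\varepsilon\|_\infty\le C\varepsilon^{-\gamma}\mathbb E\|X_\sigma\|_\infty$, and $\|\xi_\varepsilon\|_\infty\le C\varepsilon^{-\gamma}$ outside an event of probability $\eta/2$. Since $T_\varepsilon(u,\lambda)=(\xi_\varepsilon,Ak(u,\lambda))$, it follows from (2.4), (4.6) and (4.8) that

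$$|T_\varepsilon(u,\lambda)-T_\varepsilon(u_{l_*},\lambda^{l_*})|\le C\varepsilon^{-\gamma}\varepsilon^\gamma M=CM.\qquad\square$$

## 5. PROOFS OF THE MAIN RESULTS

*Proof of Theorem 3.2.* Fix $N\ge1$ and $\eta>0$. Constants may depend on both, but not on $\varepsilon\in(0,1/4]$. We consider data with $\|\xi\|_\infty+|c|\le N$ and stationary points with $|\bar\nu|\le N$.

*Step 1: a noisy observation.* Let $B=(X_2,w)$ be independent of $Z$, where $w$ is a standard normal vector in $\mathbb R^m$ independent of $X_2$. Put $Z_\varepsilon=Z+\varepsilon B$. On $L^2(\Omega)\times\mathbb R^m$, with inner product $\langle\cdot,\cdot\rangle$, define

$$Q=\operatorname{diag}(\tau^2A^{-s},I),\qquad R=(Q+\varepsilon^2)^{-1}.$$

For $b=(b_1,b_2)\in D(A)\times\mathbb R^m$ and $z=(v,\nu)\in\mathcal X$ write

$$\hat b=(Sb_1,b_2),\qquad[z,b]=(v,Ab_1)+\nu\cdot b_2 .$$

Then $[\hat b,b']=\langle b,b'\rangle$, and the Gaussian processes $[Z,\cdot]$ and $[B,\cdot]$ have covariances $Q$ and $I$. The process

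$$Y(b)=\varepsilon^{-1}[B,b]-[Z_\varepsilon,Rb]$$

is uncorrelated with every $[Z_\varepsilon,b']$, so it is independent of $Z_\varepsilon$. Its variance is

$$\mathbb EY(b)^2=\varepsilon^{-2}\langle b,b\rangle-\langle b,Rb\rangle\le\varepsilon^{-2}\langle b,b\rangle .\tag{5.1}$$

For $u\in U_{ad}$ and $|\nu|\le N$ let

$$b(u,\nu)=\big(k(u,\lambda(\nu)),\ 2\nu-\lambda(\nu)-G(u)\big).$$

By Lemma 2.1, $\langle b,Rb\rangle\le\|Q^{-1/2}b\|^2\le C$ for these $b$. By (3.4), a stationary point satisfies $\bar z=Z+\hat b(\bar u,\bar\nu)$.

Given $z\in\mathcal X$ with second component $\nu_z$, let $\mathcal A(z)$ be the set of all $(u,\nu)$ with $u\in U_{ad}$, $|\nu|\le N$ and

$$\begin{gathered}|\nu-\nu_z|\le\Lambda\varepsilon,\qquad[z,Rb(u,\nu)]\le\Lambda M_0(\varphi[z]),\\ u=\alpha\text{ a.e. in }\{\varphi[z]>\Lambda\varepsilon\},\qquad u=\beta\text{ a.e. in }\{\varphi[z]<-\Lambda\varepsilon\}.\end{gathered}$$

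The constant $\Lambda$ will be large. We give $U_{ad}$ the weak topology of $L^2(\Omega)$, in which it is compact and metrizable. By Lemma 2.1, $b(u,\nu)$ is strongly continuous in $L^2(\Omega)\times\mathbb R^m$ and weakly continuous in $D(A)\times\mathbb R^m$. So $Y(b(u,\nu))$ and its variance are continuous. The graph of $\mathcal A$ is Borel, and the suprema below are therefore universally measurable.

*Step 2: each stationary point contributes a fixed mass.* For the stationary points considered, $\|A\bar\varphi\|_\infty\le C$. Apply Lemma 4.4 with this bound, and fix $Z$ in the resulting event, whose complement has probability at most $\eta$.

Let $\bar z$ be stationary and $\bar b=b(\bar u,\bar\nu)$. The variable $[\varepsilon B,R\bar b]$ has variance at most $\langle\bar b,R\bar b\rangle\le C$. So, with probability at least $1/2$ in $B$,

$$\|B\|_{\mathcal X}\le C,\qquad[\varepsilon B,R\bar b]\le C .$$

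For such $B$, put $z=\bar z+\varepsilon B$. Then $\|\varphi[z]-\bar\varphi\|_\infty\le C\varepsilon$, and hence $M_\varepsilon(\bar\varphi)\le CM_0(\varphi[z])$. Moreover,

$$[z,R\bar b]=[Z,R\bar b]+\langle\bar b,R\bar b\rangle+[\varepsilon B,R\bar b]\le T_\varepsilon(\bar u,\bar\lambda)+C\le CM_\varepsilon(\bar\varphi).$$

If $\Lambda$ is large enough, it follows that $(\bar u,\bar\nu)\in\mathcal A(z)$ and $\|z-\bar z\|_{\mathcal X}\le\Lambda\varepsilon$.

Since $Z$ is fixed, $\bar b$ is deterministic. By the Cameron–Martin formula, the law of $\bar z+\varepsilon B$ has the following density with respect to that of $Z_\varepsilon$:

$$\exp\Big(\frac{[B,\bar b]}{\varepsilon}-\frac{\langle\bar b,\bar b\rangle}{2\varepsilon^2}\Big)\le\exp\Big([Z_\varepsilon,R\bar b]+Y(\bar b)-\tfrac12\mathbb EY(\bar b)^2\Big).$$

Consequently

$$\tfrac12\le\mathbb E_B\big[\mathbf 1_{\{\|Z_\varepsilon-\bar z\|_{\mathcal X}\le\Lambda\varepsilon\}}H_\varepsilon\big],\tag{5.2}$$

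where

$$H_\varepsilon=e^{\Lambda M_0(\varphi[Z_\varepsilon])}\sup_{b\in b(\mathcal A(Z_\varepsilon))}\exp\big(Y(b)-\tfrac12\mathbb EY(b)^2\big).$$

Notice that $H_\varepsilon$ does not refer to any stationary point.

*Step 3: conditioning on the observation.* Now fix $Z_\varepsilon=z$. This does not change the law of $Y$. All controls in $\mathcal A(z)$ agree outside $E_\varepsilon=\{|\varphi[z]|\le\Lambda\varepsilon\}$. If $\mathcal A(z)\ne\emptyset$, let $u_0$ be one of them. By (5.1) and (2.3), the increments of $Y(b(u,\nu))$ are dominated by those of

$$C\varepsilon^{-1}\big((X_2,u-u_0)+w\cdot(\nu-\nu_z)\big),$$

with $C$ independent of $\Lambda$.

Apply Lemma 4.3(a). The two terms are independent, and the second contributes at most the factor $\mathbb Ee^{C\Lambda|w|}$. Lemma 4.3(b) applies to the first, with $r=C(\beta-\alpha)/\varepsilon$. For $\Lambda\ge C(\beta-\alpha)$ we obtain

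$$\mathbb E[H_\varepsilon\mid Z_\varepsilon]\le CF_\varepsilon,\tag{5.3}$$

where $F_\varepsilon$ is given by (4.4) with $\varphi_\varepsilon=\varphi[Z_\varepsilon]$. The function $\varphi_\varepsilon-\Xi$ depends only on $c$ and $B$, so Lemma 4.2 applies.

*Step 4: conclusion.* Let $\mathcal C\subset\mathcal X$ be closed and $q\ge1$. Let $\mathcal E(\mathcal C,q)$ be the event that $\|\xi\|_\infty+|c|\le N$ and $\mathcal C$ contains $q$ distinct stationary points with $|\bar\nu|\le N$.

If these points are more than $2\Lambda\varepsilon$ apart, the corresponding balls in (5.2) are disjoint. Sum (5.2) over them, integrate in $Z$ and use (5.3). The subevents on which such separated points exist increase to $\mathcal E(\mathcal C,q)$ as $\varepsilon\downarrow0$, and outer probability is continuous along increasing unions. Therefore

$$\mathbb P^*(\mathcal E(\mathcal C,q))\le\eta+\frac Cq\limsup_{\varepsilon\to0}\mathbb E\big[F_\varepsilon\mathbf 1_{\{\operatorname{dist}(Z_\varepsilon,\mathcal C)\le\Lambda\varepsilon\}}\big].\tag{5.4}$$

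Neither $C$ nor $F_\varepsilon$ depends on $\mathcal C$ or $q$. Take $\mathcal C=\mathcal X$, let $q\to\infty$ and then $\eta\to0$. As $N$ is arbitrary, this proves the finiteness assertion.

Since $Z_\varepsilon\to Z$ almost surely,

$$\limsup_{\varepsilon\to0}\mathbb P\big(\operatorname{dist}(Z_\varepsilon,\mathcal C)\le\Lambda\varepsilon\big)\le\mathbb P(Z\in\mathcal C).$$

By uniform integrability, there is thus $\eta'>0$ such that the right side of (5.4) is at most $2\eta$ whenever $\mathbb P(Z\in\mathcal C)<\eta'$. Choose an open set $\mathcal O\supset\mathcal N$ with $\mathbb P(Z\in\mathcal O)<\eta'$, and write it as an increasing union of closed sets. It follows that $\mathbb P^*(\mathcal E(\mathcal N,1))\le2\eta$. Let $\eta\to0$ and then $N\to\infty$. $\square$

*Proof of Theorem 3.1.* We first check (1.2) and (3.2) for the reference field $\varphi=\varphi[Z]$. Given $c$, it is the sum of $\Xi$ and a deterministic function, and it belongs to $C^{1,0.99}(\bar\Omega)$ almost surely.

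For (1.2) we use Bulinskaya's argument [2]. The Cameron–Martin space of $\Xi$ contains all cutoffs of affine functions. So $(\varphi(x),\nabla\varphi(x))$ has a bounded density, locally uniformly in $x\in\Omega$. Cover a compact set $K\subset\Omega$ by $Cr^{-n}$ balls of radius $r$ centered in $K$. If $\|\varphi\|_{C^{1,0.99}}\le N$ and (1.2) fails in $K$, then $|\varphi|\le Cr^{1.99}$ and $|\nabla\varphi|\le Cr^{0.99}$ at one of the centers. This has probability at most $Cr^{1.99-0.01n}$, which tends to zero with $r$.

By (4.1), $\operatorname{Var}\Xi(x)\ge C^{-1}\delta(x)^2$. Therefore

$$\mathbb E|\{|\varphi|\le t\}|\le\int_\Omega\min\{1,Ct/\delta\}\,dx\le Ct|\log t|\qquad(0<t\le1/2).$$

Hence $\sum_l2^ll^{-3}|\{|\varphi|\le2^{-l}\}|<\infty$ almost surely, which gives (3.2). In addition, all components of $c$ are nonzero almost surely.

Theorem 3.2 transfers these three properties to every stationary point. This proves (i) and (ii), and shows that $\bar\lambda_j=\bar\nu_j\ne0$ for $j\in I_0$. By (i) and (3.1), $\bar z$ determines $(\bar u,\bar\lambda)$. So (iii) also follows from Theorem 3.2.

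The multipliers associated with $\bar u$ form a convex set, which by (iii) is a single point. If (3.3) failed, there would be $\mu\ne0$, supported in $I_0$, with $\mu\cdot G'(\bar u)(u-\bar u)\ge0$ for all $u\in U_{ad}$. Then $\bar\lambda+t\mu$ would be another multiplier for small $t>0$. This proves (iv).

Finally, the law of $c$ is equivalent to Lebesgue measure, and Fubini's theorem gives the statement. $\square$

## 6. FINITE ELEMENT APPROXIMATION AND ERROR ESTIMATES

Let $\Omega$ be convex. We use the discretization of [3, Sect. 4], on regular quasi-uniform triangulations with boundary vertices on $\Gamma$. The states $y_h(u)$ are continuous and piecewise linear. The space $U_h$ consists of the controls that are constant on each cell, boundary cells being extended to $\Gamma$. We denote by $\Pi_h$ the $L^2$ projection onto $U_h$.

Problem $(\mathrm P_h)$ is obtained by taking $u\in U_h\cap U_{ad}$ and replacing $y_u$ by $y_h(u)$ in $\int_\Omega L(x,y_u)\,dx$ and in $G$. Call the resulting functionals $J_h$ and $G_h$. For such $u$, Lemma 4.4 of [3] gives $\|y_h(u)\|_\infty\le C$ and $\|y_h(u)-y_u\|\le Ch^2$. Thus

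$$|J_h(u)-J(u)|+|G_h(u)-G(u)|\le Ch^2 .\tag{6.1}$$

**Theorem 6.1.** *Let $(\xi,c)$ be such that the conclusions of Theorem 3.1 hold. Let $(\bar u,\bar\lambda)$ be a stationary pair with state $\bar y$. Suppose that, for some $\mu>0$,*

$$J(u)\ge J(\bar u)+\mu\|y_u-\bar y\|^2\tag{6.2}$$

*for all feasible $u$ with $\|y_u-\bar y\|$ small. Then, for small $h$, $(\mathrm P_h)$ has a local solution $\bar u_h$ such that*

$$\|\bar u-\bar u_h\|_{L^1}\le Ch|\log h|^3,\qquad\|\bar y-y_h(\bar u_h)\|\le Ch|\log h|^{3/2}.\tag{6.3}$$

*Proof.* We first show how to correct the constraints. By (3.3), there are $r>0$ and controls $u^{\pm j}\in U_{ad}$, $j\in I_0$, such that $G'_{I_0}(\bar u)(u^{\pm j}-\bar u)$ is $\pm r$ times the $j$th unit vector. For $u\in U_{ad}$ and small $t\in\mathbb R^{I_0}$ put

$$u(t)=u+\sum_{j\in I_0}\big(t_j^+(u^{+j}-u)+t_j^-(u^{-j}-u)\big)\in U_{ad}.$$

If $\|y_u-\bar y\|\le r_0$ with $r_0$ small, then

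$$|G_{I_0}(u(t))-G_{I_0}(u)-rt|\le r|t|/2 .$$

For small $h$ the same holds with $\Pi_hu^{\pm j}$ in place of $u^{\pm j}$.

Suppose that $|G_{I_0}(u)-a|\le\eta$ for some $a\in\mathbb R^{I_0}$, and that $\tilde G$ is continuous and within $\eta$ of $G_{I_0}$, where $\eta$ is small. Then $t\mapsto t-(\tilde G(u(t))-a)/r$ maps the ball of radius $4\eta/r$ into itself. Brouwer's theorem yields $t$ with

$$\tilde G(u(t))=a,\qquad\|u(t)-u\|_\infty\le C\eta .\tag{6.4}$$

The constraints outside $I_0$ remain inactive throughout.

Put $\eta_h=h^2|\log h|^3$. The controls $\Pi_h\bar u$ and $\bar u$ differ only in $\{|\bar\varphi|\le Ch\}$, so (3.2) gives $\|\Pi_h\bar u-\bar u\|_{L^1}\le C\eta_h/h$. Their difference has mean zero on each cell, and the derivatives of $J$ and $G_j$ are represented by uniformly Lipschitz functions. Hence

$$|J(\Pi_h\bar u)-J(\bar u)|+|G(\Pi_h\bar u)-G(\bar u)|\le C\eta_h .$$

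By (6.1) and (6.4), there is a control feasible for $(\mathrm P_h)$ within $C\eta_h$ of $\Pi_h\bar u$. Let $\bar u_h$ minimize $J_h$ among the discrete feasible controls with $\|y_u-\bar y\|\le r_0$. Then $J_h(\bar u_h)\le J(\bar u)+C\eta_h$.

Apply (6.4) again, now with $u=\bar u_h$, $\tilde G=G_{I_0}$ and $a=(G_h(\bar u_h))_{I_0}$. We obtain $u'$ feasible for (P), with $\|u'-\bar u_h\|_\infty\le Ch^2$ and $J(u')\le J(\bar u)+C\eta_h$. By (6.2), $\|y_{u'}-\bar y\|^2\le C\eta_h$. This gives the state estimate and shows that $\bar u_h$ is a local solution of $(\mathrm P_h)$.

Expanding $J+\bar\lambda\cdot G$ at $\bar u$, and using (3.1) and $\bar\lambda\cdot(G(u')-G(\bar u))\le0$, we get

$$\int_\Omega|\bar\varphi|\,|u'-\bar u|\,dx\le J(u')-J(\bar u)+C\|y_{u'}-\bar y\|^2\le C\eta_h .$$

Therefore $\|u'-\bar u\|_{L^1}\le C\eta_h/h+(\beta-\alpha)|\{|\bar\varphi|\le h\}|$, and (3.2) completes the proof. $\square$

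**Corollary 6.2.** *Let $f=0$, $g_0=\frac12y^2-y_dy$ with $y_d\in L^\infty(\Omega)$, and $g_j=e_jy$ for $j\ge1$. Almost surely, and for almost every $c$ for which (P) is feasible, the solution for the target $y_d-\xi$ has all the properties of Theorem 3.1. For small $h$, it is approximated by global solutions of $(\mathrm P_h)$ satisfying (6.3).*

*Proof.* The feasible levels form a convex set, whose boundary is null. At interior levels the convex value function has a subgradient, which provides a multiplier. Condition (6.2) holds with $\mu=1/2$, and $(\mathrm P_h)$ is convex. $\square$

We close with the limits of these results. The power of $h$ in the control estimate is the natural one, since a jump across cells is approximated in $L^1$ only to order $h$. The function $x_1x_2$ near the edge of a half-plane shows why a logarithm is to be expected in (3.2) when the switching set reaches $\Gamma$. We do not claim that the third power is sharp, and we say nothing about local solutions that have no Lagrange multiplier.

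Some roughness of the perturbation is necessary. Take $f=0$, $m=0$ and $\alpha<0<\beta$. Every target that vanishes on $\Gamma$ and is small in $C^2(\bar\Omega)$ is reachable, and its adjoint state is identically zero. So (1.1) and (1.2) fail on an open set of such smooth targets. The bound $s\le n/2+1/10$ comes from our estimates, and we do not know the largest admissible value of $s$.

## REFERENCES

[1] S. Berman, Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** (1973) 69-94.

[2] E. Bulinskaya, On the mean number of crossings of a level by a stationary Gaussian process. *Theory Probab. Appl.* **6** (1961) 435-438.

[3] E. Casas, Error estimates for the numerical approximation of semilinear elliptic control problems with finitely many state constraints. *ESAIM: COCV* **8** (2002) 345-374.

[4] E. Casas, Second order analysis for bang-bang control problems of PDEs. *SIAM J. Control Optim.* **50** (2012) 2355-2372.

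[5] E. Casas and M. Mateos, State error estimates for the numerical approximation of sparse distributed control problems in the absence of Tikhonov regularization. *Vietnam J. Math.* **49** (2021) 713-738.

[6] E. Casas, D. Wachsmuth and G. Wachsmuth, Sufficient second-order conditions for bang-bang control problems. *SIAM J. Control Optim.* **55** (2017) 3066-3090.

[7] R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126** (2016) 2323-2366.

[8] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28** (2018) 2097-2130.

[9] K. Deckelnick and M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.* **51** (2012) 931-939.

[10] A. Domínguez Corella and G. Wachsmuth, Stability and genericity of bang-bang controls in affine problems. *SIAM J. Control Optim.* **62** (2024).

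[11] R. Dudley, Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** (1974) 227-236.

[12] F. Fuica and N. Jork, Error estimates for an unregularized optimal control problem for the stationary Navier-Stokes equations. arXiv:2605.01633 (2026).

[13] H. Hadwiger, Das Wills'sche Funktional. *Monatsh. Math.* **79** (1975) 213-221.

[14] B. Hunt, T. Sauer and J. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** (1992) 217-238.

[15] N. Jork, Finite element error analysis of affine optimal control problems. arXiv:2304.04882 (2023).

[16] J. Mourtada, Universal coding, intrinsic volumes, and metric complexity. arXiv preprint (2023).

[17] R. Ramer, On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15** (1974) 166-187.

[18] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed. Cambridge University Press (2014).

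[19] J. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979) 425-430.

[20] R. Vitale, The Wills functional and Gaussian processes. *Ann. Probab.* **24** (1996) 2172-2178.

[21] G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM: COCV* **17** (2011) 858-886.
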